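# Completeness of distance graph neural networks for non-periodic matter in three dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph neural networks that see only interatomic distances (dGNNs) are incomplete. Pozdnyakov and Ceriotti found distinct structures that no such network separates, at any cutoff, and associated the failure with periodicity. We prove, with no genericity assumption, that in bulk matter periodicity is necessary. If a structure fills three-dimensional space with bounded gaps and is not invariant under a translation or a screw motion, dGNNs distinguish it from every other structure. They also separate any two of its atoms that are not related by symmetry. For an arbitrary structure, periodic or not, we prove that only finitely many others are indistinguishable from it. A finite cutoff suffices for each crystal, and for each closed family of non-periodic bulk structures. No single cutoff suffices for all, since for each cutoff we construct a non-periodic solid that is confused with a continuum of others. One ingredient is a local theorem of crystallography that uses only distances.

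## I. Introduction

A simple way to learn the properties of an atomic structure is to attach features to the atoms and update them with messages that depend on interatomic distances, as in SchNet [2]. Pozdnyakov and Ceriotti [1] showed that these distance graph neural networks (dGNNs) are incomplete for every cutoff. Their construction starts from a pattern that is periodic along one axis, which can be folded into a molecule or repeated into a crystal. They suggested that degeneracies come from periodicity and near-symmetry, and not from a shortage of distances. They left open what other degenerate families exist.

Much of the later work has shown how to restore completeness for finite clouds, using features of pairs [3], marked atoms and angles [4], or vector features [5]. Less is known about dGNNs themselves. They resolve finite clouds outside a set of measure zero [4, 6, 7], and lists of distances resolve generic periodic structures [8].

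These results say little about extended matter. Quasicrystals and crystals with ideal defects are infinite and far from generic, because the same distances recur throughout. To our knowledge it was not known whether a dGNN could confuse a crystal with a disordered solid, or one quasicrystal with another, or whether a degenerate class could be infinite.

Here we show that none of these can happen when all cutoffs are allowed. Every degenerate class is finite, and a degenerate bulk structure has an exact global translation or screw symmetry. We then examine which of these conclusions survive at a finite cutoff.

The proof connects the problem to two older subjects. The local theorems of Delone and his school deduce periodicity from the congruence of finite clusters [9, 10]. We need a version that assumes only equality of distances to the central atom. Sets in which all points see the same distances also arise as discrete uniformly distributed measures [11], whose classification was asked for in Ref. [12]. Such sets need not consist of a single orbit, even in the plane [13].

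## II. Weisfeiler-Lehman test for infinite structures

A *structure* is a non-empty set $X\subset\mathbb R^d$ of labelled atoms, any two of which are at least $r$ apart for some $r>0$. It is *bulk*, or $(r,R)$-bulk, if every point of space is within $R$ of an atom. Isometries between structures preserve labels, and balls $B(x,\rho)$ are open. We write $X_n\to X$ when the atoms converge, with their labels, in every bounded region. For fixed $r$ and finitely many labels this topology is compact and metrizable, if the empty set is included.

A structure in $\mathbb R^3$ is *periodic* if it is invariant under a translation or screw motion with non-zero shift. One direction is enough. A structure is *crystalline* if its symmetry group has finitely many orbits of atoms, and a *crystal* if it is also bulk.

We use two consequences of Bieberbach's theorems [14]. First, a bulk structure in $\mathbb R^3$ that is not periodic has a finite symmetry group. Second, a crystalline structure in $\mathbb R^3$ is at finite Hausdorff distance from a linear subspace $A$, of some dimension $k$. It is finite if $k=0$. It is a finite union of orbits of one translation or screw motion along $A$ if $k=1$. It is a finite union of translates of a lattice spanning $A$ if $k\ge2$.

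Given a colouring $c$ that refines the labels, the *list* of an atom is the multiset

$$\lambda(x)=\{\!\{(c(y),|x-y|):y\in X\}\!\}. \tag{1}$$

Its *$\rho$-list* consists of the entries with distance less than $\rho$. When no colouring is specified, the labels serve as colours. A colouring of one or several structures is *stable at cutoff $\rho\le\infty$* if atoms of equal colour have equal $\rho$-lists.

A *dGNN feature* is built from functions of the label in finitely many steps. Each step applies a continuous function to earlier features $h$, or forms a sum

$$h'(x)=\sum_{y\in X}f\big(|x-y|,h(x),h(y)\big), \tag{2}$$

where $f$ is continuous and vanishes beyond a finite cutoff. Two atoms have the same *Weisfeiler-Lehman (WL) colour at cutoff $\rho$* if all features with cutoffs at most $\rho$ agree on them.

By induction, these features are constant on the classes of any colouring that is stable at $\rho$. The WL colouring is itself stable, because in Eq. (2) one can isolate one distance and one of the finitely many nearby colours. It is therefore the coarsest stable colouring. When no cutoff is mentioned we take $\rho=\infty$.

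Two structures are *$\rho$-equivalent* if the same WL colours at cutoff $\rho$ occur in both. For $\rho=\infty$ one common colour implies this, since a list mentions every atom. A *twin* of $X$ is an $\infty$-equivalent structure that is not congruent to $X$. The pairs of Ref. [1] are twins.

## III. Degeneracy requires periodicity

**Theorem 1.** *Let $X$ be a structure in $\mathbb R^3$.*

*(a) Up to congruence, $X$ has finitely many twins. Each WL class is a finite union of orbits of the symmetry group of $X$.*

*(b) If $X$ is bulk and not periodic, it has no twin, and its WL classes are exactly the orbits.*

Screw motions cannot be left out of the definition of periodicity. Take a set $B$ that is bulk in the plane $z=0$, avoids the unit disc, and has no non-trivial symmetry in $O(2)$. Let $\gamma$ rotate about the $z$ axis by an irrational multiple of $\pi$ and shift along it by 1. Put

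$$X^\pm=\bigcup_{n\in\mathbb Z}\gamma^nB\ \cup\ \{(0,0,n\pm\tfrac14):n\in\mathbb Z\}, \tag{3}$$

with a separate label on the axis. Colouring by $\gamma$-orbits is jointly stable, by the same swap of distances as in Ref. [1]. The only isometries preserving both the axis and $\bigcup\gamma^nB$ are the powers of $\gamma$. So $X^\pm$ are bulk twins with no translational symmetry.

### Ingredients

The first tool, proved in Appendix A, deals with finitely many lists. An abstract list is a multiset as in Eq. (1) with finitely many entries below each distance.

**Proposition 2.** *Let $\mathcal L$ be a finite set of lists. Up to congruence, finitely many structures in $\mathbb R^d$ have all their lists in $\mathcal L$, and they are all crystalline.*

*Suppose also that each list has at least $ct^d$ entries below $t$, for some $c>0$ and all large $t$. Then there is a finite $\rho$ such that any structure whose $\rho$-lists are truncations of members of $\mathcal L$ is one of these structures.*

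A general structure has infinitely many colours. Proposition 2 then leaves open that the period grows without bound as colours are added, or that infinitely many classes can be rearranged independently. To exclude this we need a statement that is uniform in the lists. It is proved in Appendix B.

**Theorem 3 (local theorem for distances).** *For all $d,m,r,R$ there are $\rho$ and $K$ such that every $(r,R)$-bulk structure in $\mathbb R^d$ with at most $m$ different $\rho$-lists is a crystal with at most $K$ orbits.*

Now number the WL colours of the given structure $1,2,\dots$, and call their lists $\lambda_1,\lambda_2,\dots$. Any colour may be numbered first. Let $\mathcal X$ be the set of coloured structures in $\mathbb R^3$ that have an atom of colour 1 at the origin, and in which every atom of colour $j$ has list $\lambda_j$. Up to translation, $\mathcal X$ contains the given structure and all its twins. Its members share a separation $r$.

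For $X\in\mathcal X$, write $C_j$ for the classes and $P_j=C_1\cup\dots\cup C_j$. By Proposition 2, with colours as labels, $P_j$ is crystalline and has finitely many possible values up to $O(3)$. Any two classes are at finite Hausdorff distance, so all the $P_j$ have the same subspace $A$. The growth of the lists fixes $k=\dim A$, and we rotate the structures under comparison so that they share $A$.

Write $x=x_\parallel+x_\perp$ with $x_\parallel\in A$ and $x_\perp\in A^\perp$. Each class has finitely many atoms in the *window* $W(H)=\{x:|x_\parallel|\le H\}$. The *split distance* of $x$ and $y$ is the pair $(|x_\parallel-y_\parallel|,|x_\perp-y_\perp|)$. *Split lists* are defined as in Eq. (1) using this pair. The following is proved in Appendix C.

**Lemma 4.** *Atoms of equal colour, in the same or in different members of $\mathcal X$, have equal split lists.*

### Finitely many classes determine the rest

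**Lemma 5.** *For each $X\in\mathcal X$ there is a $j$ such that no other member of $\mathcal X$ has the same $P_j$.*

*Proof.* There is nothing to prove if there are finitely many colours. This covers $k=3$, where every atom is within a fixed distance of $C_1$.

Otherwise suppose that $X'\in\mathcal X$ shares $P=P_j$ with $X$, and let $C,C'$ be their classes of colour $j+1$. We show that $C=C'$ whenever $j$ exceeds a bound depending only on $X$. Induction then gives $X'=X$. Cancelling common atoms in Lemma 4 gives:

$(\ast)$ Each $x\in P$ has the same multiset of split distances to $C\setminus C'$ as to $C'\setminus C$.

Fix at most four atoms $p_i$ that affinely span the affine hull of $X$, and $j_0$ with all $p_i\in P_{j_0}$. We take $j\ge j_0$.

*Step 1. At most $m(H)$ atoms of $C$, and of $C'$, lie within parallel distance $H$ of any atom of $C_1$, with $m(H)$ independent of $j$ and $X'$.*

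By Lemma 4 it is enough to count $C\cap W(H)$. All atoms of $C$ have the same split distances to $P_{j_0}$. The number of these with parallel part at most $H+\max_i|p_i|$ is bounded by some $N$ that depends only on $H$ and $P_{j_0}$. An atom of $C\cap W(H)$ is determined by its distances to the $p_i$, and each of these takes at most $N$ values. So $m(H)=N^4$ will do.

*Step 2. There is an $H$ such that, for large $j$, agreement of $C$ and $C'$ on $W(H)$ implies $C=C'$.*

For $k=0$ the window is all of space.

For $k=1$, regard $x_\parallel$ as a height. By Step 1, $C$ and $C'$ each have at most $m_0$ atoms at any height, with $m_0$ independent of $j$. Every atom of $X$ has images under the screw motion of its class with positive height and almost the same $x_\perp$. Hence there is a finite set $F^+\subset X$ of atoms of positive height such that any polynomial of degree at most $m_0$ on $A^\perp$ that vanishes on the projection of $F^+$ vanishes on the projection of $X$. Choose $F^-$ likewise with negative heights. Take $H$ and $j$ large enough that $F^\pm\subset P\cap W(H)$.

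Suppose that $C\ne C'$ agree on $W(H)$. Let $h$ be a height of disagreement with least absolute value, say $h>H$. Let $Q$ and $Q'$ be the parts of $C\setminus C'$ and $C'\setminus C$ at that height. For $x\in F^+$ these are the only disagreements at parallel distance $h-x_\parallel$, since $|2x_\parallel-h|<h$. By $(\ast)$, $Q$ and $Q'$ are non-empty and have the same perpendicular distances from $x$. For $z\in Q$, the polynomial

$$u\mapsto\prod_{z'\in Q'}\big(|u-z_\perp|^2-|u-z'_\perp|^2\big)$$

then vanishes on the projection of $F^+$ but not at $z_\perp$. This contradicts the choice of $F^+$.

For $k=2$, call the non-empty intersection of a class with a plane parallel to $A$ a *sheet*. A class has at most two sheets, because all its atoms have the same largest perpendicular distance to the class. The sheets of $P_{j_0}$ are $(r,R_1)$-bulk in their planes for some $R_1$.

Let $\Sigma$ be a sheet of $C$ or $C'$. There is a sheet $\Pi$ of $P_{j_0}$ whose perpendicular distance singles out $\Sigma$ within its class. This could fail only if the class had two sheets and $P_{j_0}$ lay midway between them. But then $X$ would be planar, and by Lemma 4 both $C$ and $C'$ would lie in its plane.

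Some atom of $\Pi$ is within parallel distance $R_1$ of $\Sigma$. By Lemma 4 every atom of $\Pi$ is, so $\Sigma$ is $(r,2R_1)$-bulk in its plane. Its atoms all have the same list within $\Sigma$, namely the entries for their own colour with perpendicular distance zero. By Theorem 3 with $d=2$ and $m=1$, it has at most $K$ orbits. Its translation lattice therefore has at most $12K$ atoms per cell. The cell area is bounded and non-zero lattice vectors have length at least $r$, so there is a basis of length at most some $D$ independent of $j$.

Two such sheets $\Sigma,\Sigma'$ that agree on a disc of radius $3D$ are equal. Indeed, for a basis vector $v$ of the lattice of $\Sigma'$, the sets $\Sigma$ and $\Sigma-v$ agree on a cell of $\Sigma$, and hence everywhere. So both sheets are invariant under the lattice of $\Sigma'$, and they agree on one of its cells. Thus $H=3D+2R_1$ works.

*Step 3.* Fix this $H$. Take $j$ so large that every polynomial of degree at most $m(3H)$ vanishing on $P\cap W(H)$ vanishes on $X\cap W(H)$. This is possible because the polynomials of that degree form a finite-dimensional space.

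If $C\ne C'$, they differ in $W(H)$. By $(\ast)$ at the origin there is a $z\in(C\setminus C')\cap W(H)$. For each $x\in P\cap W(H)$, property $(\ast)$ supplies a $z'\in C'\setminus C$ at the same split distance from $x$ as $z$, and necessarily $z'\in W(3H)$. Hence

$$x\mapsto\prod_{z'\in(C'\setminus C)\cap W(3H)}\big(|x-z|^2-|x-z'|^2\big) \tag{4}$$

vanishes on $P\cap W(H)$ but not at $z$. Each factor has degree one, so this contradicts the choice of $j$. ∎

*Proof of Theorem 1(a).* Suppose that $\mathcal X$ has infinitely many members up to $O(3)$. Each $P_j$ has finitely many possible values. The pigeonhole principle therefore gives coloured sets $Q_1\subset Q_2\subset\cdots$ such that each $Q_j$ is the $P_j$ of infinitely many inequivalent members. Their union belongs to $\mathcal X$ and contradicts Lemma 5.

So $\mathcal X/O(3)$ is finite. This bounds both the number of twins and the number of orbits in the class numbered first. ∎

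### Structures without twins

The last step is a rigidity property of complete bipartite frameworks, in the spirit of Bolker and Roth [15]. A *quadric* is the zero set of a non-zero polynomial of degree at most two.

**Lemma 6.** *Let a finite set $P\ni0$ span $\mathbb R^3$, and let $p\mapsto p'$ map it into $\mathbb R^3$ with $0'=0$. Suppose that $Y$ lies on no quadric, and that for each $y\in Y$ there is a $y'$ with $|y'-p'|=|y-p|$ for all $p\in P$. Then $p'=Op$ for some $O\in O(3)$.*

*Proof.* We have $|y'|=|y|$, so $y'\cdot p'=y\cdot p+c_p$ with $c_p$ independent of $y$. If $\sum a_pp'=0$, then $y\cdot\sum a_pp$ is constant on $Y$, so $\sum a_pp=0$. Thus $p=Lp'$ for a linear map $L$ on the span of the $p'$. Since $P$ spans $\mathbb R^3$, so do the $p'$, and $L$ is invertible. It follows that $y'=L^{\mathsf T}y+c$ for a fixed vector $c$. The equation $|L^{\mathsf T}y+c|^2=|y|^2$ holds on $Y$ and hence identically, so $L$ is orthogonal. ∎

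*Proof of Theorem 1(b).* We prove the conclusion under a weaker assumption: for some $H$, the set $X\cap W(H)$ is not covered by finitely many quadrics.

This assumption holds for a non-periodic bulk structure. Its symmetry group is finite, so its classes are finite by (a), and $W(H)=\mathbb R^3$. A non-zero polynomial cannot vanish on a bulk structure, since its leading homogeneous part would vanish in every direction.

Let $X'\in\mathcal X$, and let $P\ni0$ be a finite spanning subset of $X$. For $y\in X\cap W(H)$, choose $y'\in X'$ with the same colour and the same split distance from the origin. Lemma 4 gives a colour-preserving map $\sigma_y:P\to X'$, with $\sigma_y(0)=0$, that carries split distances from $y$ to split distances from $y'$. Its values lie in a fixed window and in finitely many classes, so only finitely many maps occur. One of them is shared by a set of atoms $y$ that lies on no quadric. By Lemma 6, some $O\in O(3)$ maps $P$ into $X'$ and preserves colours.

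Let $P$ increase to $X$. Only finitely many orthogonal maps send the first $P$ into $X'$, so one of them sends all of $X$ into $X'$. It is onto because the lists at the origin agree. Hence there is no twin. Taking $X'=X-x$ with $x\in C_1$ shows that $C_1$ is one orbit, and any class can be numbered first. ∎

The proof also restricts structures that are periodic in one or two directions. If such a structure has a twin, the atoms of its unbounded unit cell lie on finitely many quadrics. In the construction of Ref. [1], the atoms that can be added freely do lie on a few planes.

## IV. Finite cutoffs

**Theorem 7.** *(a) For each crystal $X\subset\mathbb R^3$ there is a finite $\rho$ such that every structure $\rho$-equivalent to $X$ is congruent to $X$ or to one of its finitely many twins.*

*(b) Let $\mathcal F$ be a family of $(r,R)$-bulk structures in $\mathbb R^3$ with finitely many labels. Suppose it is closed under isometries and limits and has no periodic member. Then there is a finite $\rho$ such that every structure $\rho$-equivalent to a member of $\mathcal F$ is congruent to it.*

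*(c) For every finite $\rho$ there is a continuum of pairwise non-congruent, non-periodic, $(1,2)$-bulk structures that are all $\rho$-equivalent.*

*Proof of (a).* Since $X$ has finitely many orbits, its WL partition at any large cutoff equals its partition at $\rho=\infty$. Apply the second part of Proposition 2 with these colours as labels. ∎

*Proof of (b).* Consider any sequence $X_n\in\mathcal F$ with $n$-equivalent structures $X_n'$, coloured at cutoff $n$. Pass to a subsequence along which $X_n\to X$ and $X_n'\to X'$. We can also arrange that the approximants of any two limit atoms eventually have the same colour or eventually have different colours. This defines a colouring of $X$ and $X'$. It is stable at every cutoff, since bijections between finite neighbourhoods pass to the limit along a subsequence. As $X\in\mathcal F$, its classes are finite by Theorem 1. If $X$ and $X'$ share a colour, the classes of $X'$ are finite too. We use this construction twice.

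First, for each large $H$ and all sufficiently large cutoffs, atoms of equal colour have congruent coloured neighbourhoods of radius $H$. Otherwise take counterexamples with both atoms at the origin, and pass to the limit. Let $P=X\cap B(0,H+1)$, and let $s$ be the number of colour-preserving maps $P\to X'$. Choose a finite $Y\subset X$ on which no non-zero polynomial of degree at most $2s$ vanishes. For large $n$ its approximant $Y_n$ has the same property.

As in the proof of Theorem 1(b), now with ordinary distances, each $y\in Y_n$ gives a colour-preserving map from the approximant of $P$ into a bounded part of $X_n'$. For large $n$ at most $s$ maps occur, so one is shared by a set lying on no quadric. Lemma 6 makes it an isometry. It maps the neighbourhood of radius $H$ onto its counterpart because the lists agree, which is a contradiction.

Second, for a large cutoff, equivalent coloured structures that agree on a large enough ball are equal. Otherwise $X_n$ and $X_n'$ agree on a ball of radius at least $n$, whose boundary contains a coloured atom belonging to only one of them. Move this atom to the origin and pass to the limit, so that the balls become a half-space. Let $s$ be the total size of the limit class of this atom. Choose a finite set $Y$ of atoms in the open half-space on which no non-zero polynomial of degree at most $s$ vanishes.

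For large $n$, each $y\in Y_n$ has the same $n$-list in both structures. So it is equidistant from the origin and from one of at most $s$ other points. Then $s$ planes cover $Y_n$, which is a contradiction. The two statements together give (b). ∎

*Proof of (c).* Identify the horizontal plane with $\mathbb C$. Let $\alpha=(1+i\sqrt7)/2$, so that $\alpha\bar\alpha=2$, and let $u=\alpha/\bar\alpha$. The lattices

$$F_j=u^j\,\mathbb Z[\alpha],\qquad K_j=\alpha F_j=\bar\alpha F_{j+1} \tag{5}$$

are rotated copies of $F_0$ and $K_0$, and $K_j$ has index two in both $F_j$ and $F_{j+1}$.

Stack slabs of types $\dots,F_0,K_0,F_1,K_1,\dots$. Each slab consists of a fixed number, greater than $\rho$, of layers at consecutive integer heights. All its layers carry the same coset of its lattice. Where a slab $t+F_j$ touches a slab $t'+K$, require $t'-t\in u^j/2+F_j$. Give the layer at height zero its own label. The result is $(1,2)$-bulk.

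Since $u^j\in F_j\setminus K$, an atom of the $F_j$ slab sees each layer of the adjacent slab as $u^j/2+K$ or as $-u^j/2+K$. These sets give the same distances. An atom of the $K$ slab always sees $u^j/2+F_j$. Non-adjacent slabs are beyond the cutoff. Colouring by height is therefore stable at $\rho$, jointly for all choices of cosets.

Starting from the slab $F_0$, there are two choices at every $K$ slab, which gives a continuum of structures. They lie in the countable set $\mathbb Q(\alpha)\times\mathbb Z$, so each congruence class contains only countably many of them.

A symmetry must preserve the marked layer. A periodic member would therefore have a non-zero horizontal translation lying in every $F_j$. This is impossible, because $\alpha$ and $\bar\alpha$ are non-associate primes of $\mathbb Z[\alpha]$. ∎

## V. Significance for atomistic ML

Theorem 1(b) covers non-periodic glasses, icosahedral quasicrystals, and crystals with a single vacancy or impurity, however many of their distances coincide. Theorem 7(b) applies, for example, to the vertex sets of three-dimensional Penrose tilings.

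Completeness also gives an approximation theorem. Take a compact set of non-periodic bulk structures, with a common separation, finitely many labels and an atom at the origin. The dGNN features of that atom form an algebra of continuous functions containing the constants. By Theorem 1(b) they separate the $O(3)$-orbits. The Stone-Weierstrass theorem then shows that *every continuous invariant atomic property on this set is a uniform limit of dGNNs of finite depth and finite cutoff.* This includes properties defined through angles and dihedrals.

For crystals the failure is real but limited. At a short cutoff a network may confuse infinitely many structures, as with the close-packed stackings, which share their first two shells. By Theorem 7(a), a long enough cutoff always reduces the possibilities to finitely many crystals.

These results concern exact resolving power. The cutoffs come from compactness arguments and are not explicit, and we give no estimate of numerical conditioning. A simulation supercell counts as a crystal, so Theorem 1(b) does not apply to it.

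## VI. Conclusions

The link between degeneracy and periodicity suggested in Ref. [1] holds for all bulk structures in three dimensions, provided that screw motions count as periods. Without such a symmetry, distances and message passing determine the structure. With it, they determine the structure up to finitely many alternatives. Neither statement holds with one cutoff for all structures.

It remains open whether the number of twins is bounded by an absolute constant, and how large the cutoff in Theorem 3 must be.

## Appendix A: Structures with finitely many lists

We prove Proposition 2. Call a structure *admissible* if all its lists are in $\mathcal L$. Admissible structures have finitely many labels and a common separation $r$, and their distances belong to a fixed locally finite set. Let $\mathcal Y$ consist of those with an atom at 0.

Along a convergent sequence in $\mathcal Y$, all distances in a bounded region are eventually constant. So $\mathcal Y$ is compact, and:

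**(F)** If $X_n\to X$ in $\mathcal Y$, then for each $\rho$ and large $n$, an orthogonal image of $X_n$ agrees with $X$ on $B(0,\rho)$.

The same holds, with $X\in\mathcal Y$, if the lists of $X_n$ match $\mathcal L$ only up to cutoffs tending to infinity.

Choose $\rho_0$ so that the members of $\mathcal L$ have distinct truncations at $\rho_0$. Suppose that admissible structures $X,X'$ agree on $B(x,\rho_0)$, where $x$ is an atom. Then their full lists at $x$ agree. Writing $X_l$ for the positions of label $l$ and cancelling common atoms gives

$$\operatorname{dist}(x,X_l\setminus X'_l)=\operatorname{dist}(x,X'_l\setminus X_l). \tag{A1}$$

Let $\mathcal M\subset\mathcal Y$ be minimal among non-empty closed sets that are invariant under $X\mapsto X-x$ for $x\in X$. For non-empty open $U\subset\mathcal M$, the structures that never enter $U$ form a proper closed invariant set, which must be empty. Compactness gives:

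**(R)** Within a bounded distance of every atom of every $X\in\mathcal M$, there is an atom $x$ with $X-x\in U$.

By (F), every finite patch of a member of $\mathcal M$ therefore has an exact congruent copy within bounded distance of every atom of every member.

### Flatness

**Lemma A1.** *There are a subspace $A$ and a constant $b$ such that every $X\in\mathcal M$ is within Hausdorff distance $b$ of $A$.*

The use of Gaussian averages and rescaling below follows the approach to uniformly distributed measures in Refs. [11, 16].

*Proof.* By minimality it suffices to treat one $X$. Let $C$ be the set of atoms with the same list as 0. Let $I$ be the ideal of real polynomials vanishing on $C$, generated in degree at most $m$, and let $Z$ be its zero set. For $J\ge m$, choose a finite $F_J\subset C$ containing 0 such that every polynomial of degree at most $J$ vanishing on $F_J$ lies in $I$.

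By (R), every atom is within a distance $M_J$ of $\gamma0$ for some isometry $\gamma$ with $\gamma F_J\subset C$. The map $f\mapsto f\circ\gamma$ is injective on the part of $I$ of degree at most $m$ and maps it into itself. It is thus bijective there, and $\gamma Z=Z$.

Let $G$ be the group of isometries preserving $Z$, and $A$ its subgroup of translations. A polynomial vanishing on an infinite arithmetic progression vanishes on its line, so $A$ is a linear subspace. The linear parts of $G$ preserve $A$. They form a semialgebraic subgroup of $O(d)$, which is open in its closure and hence closed. So $G/A$ is compact. It follows that $G\cdot0$, and with it $X$, lies within bounded distance of $A$.

Suppose that there are $a_n\in A$ with $t_n=\operatorname{dist}(a_n,X)\to\infty$, attained at atoms $y_n$. Let $N_n$ be the largest number of atoms in a ball of radius $t_n$, and put

$$\nu_n=\frac1{N_n}\sum_{y\in X}\delta_{(y-y_n)/t_n},\qquad u_n=e^{-|\cdot|^2}*\nu_n .$$

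Every unit ball has mass at most 1. Some atom has at least $N_n$ atoms within $2t_n$, and by (R) its list recurs within bounded distance of $y_n$. So $\nu_n(B(0,3))\ge1$ for large $n$. A subsequence therefore converges vaguely to a non-zero measure $\nu$ on $A$, which vanishes on a unit ball centred in $A$. The $u_n$ have uniformly bounded derivatives of each order, and converge locally uniformly with all derivatives to $u=e^{-|\cdot|^2}*\nu$.

Fix $J$, and choose $\gamma_n$ as above with $|\gamma_n0-y_n|\le M_J$. The function $v_n(x)=u_n((\gamma_nx-y_n)/t_n)$ is constant on $F_J$, because the atoms of $C$ have equal lists. The Taylor polynomial $T_n$ of degree $J$ of $v_n-v_n(0)$ is therefore $O(t_n^{-J-1})$ on $F_J$.

A polynomial of degree at most $J$ that vanishes on $F_J$ vanishes on $Z\supset A$. So the restriction to $A$ depends linearly on the values on $F_J$, and the coefficients of $T_n|_A$ are $O(t_n^{-J-1})$. Rescaling shows that the derivatives of $u$ along $A$ of orders $1,\dots,J$ vanish at 0.

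Since $J$ is arbitrary and $u$ is analytic, $u$ is constant on $A$. Convolution with a Gaussian is injective on tempered measures, so $\nu$ is a multiple of Lebesgue measure on $A$. This contradicts the empty ball. ∎

### Shadows

Let $\Omega$ be the set of translates of members of $\mathcal M$. It is closed under non-empty limits. For a subspace $V\subset A$, let $\pi_V$ be the orthogonal projection onto $V^\perp$. The *shadow* $\operatorname{Sh}_V(\Gamma)$ of $\Gamma\in\Omega$ is the set of limits of $\pi_Vx_n$, where $x_n\in\Gamma_n\in\Omega$ and $\Gamma_n\to\Gamma$.

Shadows commute with translations. The relation $w\in\operatorname{Sh}_V(\Gamma)$ is closed in $(w,\Gamma)$, and it implies that $\Gamma$ is within Hausdorff distance $b$ of $w+A$. For $V\subset V'$ we have $\pi_{V'}\operatorname{Sh}_V(\Gamma)\subset\operatorname{Sh}_{V'}(\Gamma)$.

**Lemma A2.** *For all $\Gamma\in\Omega$ and $N,\varepsilon>0$ there is an atom $x\in\Gamma$ such that every $w\in\operatorname{Sh}_V(\Gamma)$ with $|w-\pi_Vx|\le N$ satisfies $\operatorname{dist}(w,\pi_V\Gamma)\le\varepsilon$.*

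*Proof.* Cover the ball of radius $N+1$ in $V^\perp$ by finitely many open balls of diameter $\varepsilon$. Choose a member of $\mathcal M$ whose projection meets as many of them as possible. Meeting a ball is an open condition, so exactly the same balls are met throughout an open neighbourhood $U$ of this member. By (R), choose $x$ with $\Gamma-x\in U$.

Let $w=\lim\pi_Vx_n$ as in the definition, and choose atoms $y_n\in\Gamma_n$ tending to $x$. Eventually $\Gamma_n-y_n\in U$. Then $\pi_V(x_n-y_n)$ lies in one of the balls met by $\pi_V(\Gamma-x)$, and the claim follows in the limit. ∎

A *witness* for $V$ consists of $\Gamma\in\Omega$ and $r$-separated sets $S,S'\subset V^\perp$ such that, for some $\delta>0$:

1. $0\in S\subset\operatorname{Sh}_V(\Gamma)$.
2. $\operatorname{dist}(S,S')\ge\delta$.
3. $\operatorname{dist}(\pi_Vx,S)=\operatorname{dist}(\pi_Vx,S')$ for all $x\in\Gamma$.

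**Lemma A3.** *Let $e\in A\cap V^\perp$ be a unit vector, let $\Gamma\in\Omega$, and let $S,S'\subset V^\perp$ be $r$-separated sets in the half-space $w\cdot e\ge0$. Assume condition 1, condition 2 for their points in $e^\perp$, and condition 3 for atoms with $x\cdot e<-\rho_0$. Then $V'=V+\mathbb Re$ has a witness.*

*Proof.* Let $\Gamma^*$ be a limit of $\Gamma+t_ne$ with $t_n\to\infty$. It is non-empty because $e\in A$. We claim that $(\Gamma^*,S\cap e^\perp,S'\cap e^\perp)$ is a witness.

We have $S\cap e^\perp\subset\operatorname{Sh}_{V'}(\Gamma)=\operatorname{Sh}_{V'}(\Gamma+t_ne)$, which gives condition 1 in the limit. Condition 2 is assumed.

An atom $x\in\Gamma^*$ is a limit of points $x_n+t_ne$ with $x_n\in\Gamma$. Write $\pi_Vx_n=w_n-s_ne$ with $w_n\perp e$, so that $w_n\to\pi_{V'}x$ and $s_n\to\infty$. By local finiteness of $S$,

$$\operatorname{dist}(\pi_Vx_n,S)^2-s_n^2=\min_{z\in S}\big(|z-w_n|^2+2s_n\,z\cdot e\big)\longrightarrow\operatorname{dist}(\pi_{V'}x,S\cap e^\perp)^2 .$$

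The same holds for $S'$, with infinite distance to the empty set. This gives condition 3. ∎

**Lemma A4.** *No subspace $V\subset A$ has a witness.*

*Proof.* Take a witness with $\dim V$ maximal. By conditions 2 and 3, no atom projects to a distance less than $\delta/2$ from $S$. Lemma A2 with $\varepsilon=\delta/4$ therefore gives atoms $x_N$ with $\operatorname{dist}(\pi_Vx_N,S)>N$.

Let $z_N\in S$ be nearest to $\pi_Vx_N$. The open ball centred at $\pi_Vx_N$ with $z_N$ on its boundary misses both $S$ and $S'$. The vectors $z_N-\pi_Vx_N$ lie in $V^\perp$, stay within $b$ of $A$, and grow without bound. Along a subsequence their directions tend to a unit vector $e\in A\cap V^\perp$.

Translate the witness by $-z_N$ and pass to a limit. The three conditions persist, and the empty balls become the half-space $w\cdot e<0$. Lemma A3 now contradicts maximality. ∎

### A finite patch determines the structure

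The passage to a half-space in the next proof is familiar from expansive subdynamics [17].

**Lemma A5.** *There is a $\rho_1$ such that, if $X\in\mathcal M$ and an admissible $X'$ agree on $B(0,\rho_1)$, then $X=X'$.*

*Proof.* By (R), there is a $\rho_2$ such that in every $\Gamma\in\Omega$ the atoms within $\rho_2$ of any atom span the affine hull of $\Gamma$. Suppose that $\Gamma$ and an admissible $X'$ agree on such a ball $B(x,\rho_2)$. Let $z\in\Gamma$ satisfy $|z-x|\le\rho_2+2b+1$. Write $z=\sum a_ip_i$ with $\sum a_i=1$, where the $p_i$ are atoms in the ball. For $z'\in X'$,

$$|z-z'|^2=\sum_ia_i\big(|p_i-z'|^2-|p_i-z|^2\big).$$

There are finitely many congruence types of patches of this size, so the right side takes finitely many values when $|z-z'|\le1$. Hence there is a uniform $\delta>0$ such that

$$z'=z\quad\text{or}\quad|z-z'|\ge\delta. \tag{A2}$$

If the lemma fails, there are pairs $X_n\in\mathcal M$ and $X_n'$ whose nearest disagreement is at distance $t_n\to\infty$ from 0. By Eq. (A1) at the origin, it is attained at an atom $z_n$ of $X_n$. Pass to a subsequence along which $z_n$ has a fixed label $l$ and

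$$z_n/t_n\to e\in A,\qquad X_n-z_n\to X,\qquad X'_n-z_n\to X'.$$

The limits are admissible and agree on the half-space $y\cdot e<0$.

For any $\Gamma\in\Omega$ and any atom $z\in\Gamma\cap e^\perp$, there is an atom $x$ within $b$ of $z-(\rho_2+b+1)e$. Its ball $B(x,\rho_2)$ lies in $y\cdot e<-1$. So Eq. (A2) applies to all $z\in X\cap e^\perp$. For large $n$ it also applies to the origin of $X_n-z_n$, which shows that the disagreement survives in the limit: $0\notin X'_l$.

Put $S=X_l\setminus X'_l$ and $S'=X'_l\setminus X_l$. By Eqs. (A1) and (A2), the hypotheses of Lemma A3 hold with $V=0$ and $\Gamma=X$. This contradicts Lemma A4. ∎

*Proof of Proposition 2.* Let $X\in\mathcal Y$. The closure of $\{X-x:x\in X\}$ contains a minimal set $\mathcal M$. By (F) and Lemma A5, $X$ is congruent to a member of $\mathcal M$. So $X$ lies in an orthogonal image of $\mathcal M$, and Lemma A5 applies to $X$ itself.

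By (F), every $O(d)$-orbit in $\mathcal Y$ is then open. Compactness leaves finitely many orbits. Hence there are finitely many admissible structures, each with finitely many orbits of atoms, and one $\rho_1$ serves for all.

Under the growth assumption, Lemma A1 forces $A=\mathbb R^d$. All admissible structures are then $(r,R)$-bulk for some $R$, and so are connected by steps of length at most $2R$. By compactness and (F), there is a $\rho$ with the following property. If the $\rho$-lists of $X$ match $\mathcal L$, then for each atom $x$ some admissible $Y_x$ agrees with $X$ on $B(x,\rho_1+3R)$.

An atom $x'\in Y_x$ within $2R$ of $x$ belongs to $X$, and $Y_{x'}=Y_x$ by Lemma A5. By connectivity, $X$ agrees with $Y_x$ on these balls around all atoms of $Y_x$. The balls cover space, so $X=Y_x$. ∎

## Appendix B: A cutoff independent of the lists

We prove Theorem 3. A direct limit is not enough, because non-periodic structures can converge to a crystal. We instead rebuild a sequence of counterexamples using the distances of one of its members. Noetherian arguments play a similar role in spectral geometry [18].

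Suppose that $X_n$ is $(r,R)$-bulk, has at most $m$ different $n$-lists, and has more than $n$ orbits. Number its labels and its $n$-lists by $1,\dots,m$, and call the number of an atom's $n$-list its *type*. The number of distinct distances below any fixed bound is bounded independently of $n$, for large $n$.

*Parameters.* There is a constant $a=a(d,R)$ such that each atom $x$ forms a non-degenerate simplex with $d$ atoms within distance $a$. Choose such an ordered simplex. Gram-Schmidt orthogonalization gives an isometry $F_x$ with $F_x0=x$.

Call $x,y$ *adjacent* if $|x-y|<4R$. The transition $F_x^{-1}F_y$ is determined by the distances among the vertices of the two simplices. So, for adjacent atoms, it belongs to a tuple $g^n=(g_1^n,\dots,g_q^n)$ of isometries, with $q$ independent of $n$. Assign a corresponding index to each directed edge. A path from $x$ to $y$ then defines a word $w$ with $F_y=F_xw(g^n)$ and $|x-y|=|w(g^n)0|$.

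Consider the countably many polynomial equations in the entries of $g$,

$$w(g)=1,\qquad |w(g)0|^2=|w'(g)0|^2. \tag{B1}$$

Pass to a subsequence along which $g^n$ converges and each equation is eventually true or eventually false. By Hilbert's basis theorem, the eventually true equations follow from finitely many of them. They therefore all hold at $g^*=g^{n_0}$ for any large $n_0$.

Let $\ell$ be such that atoms within $4(2a+4R)$ of each other are joined by paths of at most $\ell$ edges. Fix a small $\varepsilon$, depending on $d,r,R$. Choose $n_0$ so large that $g^*$ is within $\varepsilon$ of all later $g^n$, and that the eventually false equations with words of length at most $\ell$ fail at $g^*$.

*Rebuilding.* For large $n$, fix $o\in X_n$ and put $F_x^*=F_ow(g^*)$, where $w$ is the word of a path from $o$ to $x$. This does not depend on the path. Indeed, the adjacency graph is the 1-skeleton of the nerve of the convex cover $\{B(x,2R)\}$, and this nerve is simply connected. It is therefore enough to check closed paths of length at most three. They give finitely many possible relations. For large $n$, those true at $g^n$ are eventually true, and so hold at $g^*$.

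Take a smooth partition of unity $\psi_x$ subordinate to this cover, with $\psi_x(x)=1$ and gradients bounded in terms of $d,r,R$. Put

$$\Phi(v)=\sum_{x\in X_n}\psi_x(v)\,F_x^*F_x^{-1}v. \tag{B2}$$

For adjacent $x,y$, the isometries $F_x^*F_x^{-1}$ and $F_y^*F_y^{-1}$ differ by $O(\varepsilon)$ in $C^1$ on $B(x,2R)$. So $D\Phi$ is everywhere within $O(\varepsilon)$ of an orthogonal matrix. Hadamard's theorem states that a $C^1$ map of $\mathbb R^d$ with uniformly bounded inverse derivative is a diffeomorphism. For small $\varepsilon$, both $\Phi$ and its inverse are thus 2-Lipschitz.

The structure $X_n^*=\Phi(X_n)$, with the same labels, is $(r/2,2R)$-bulk. Its distances are $|\Phi x-\Phi y|=|w(g^*)0|$.

*Lists.* Fix $\rho$. For large $n$, two atoms of the same type in $X_n$ have matching neighbours up to distance $2\rho$. The matches are equations (B1) with words of length bounded in terms of $\rho$. For large $n$ they are eventually true equations, and so hold at $g^*$. The two atoms therefore have the same $\rho$-list in $X_n^*$.

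These $\rho$-lists range over a finite set independent of $n$. Along a diagonal subsequence, the same types occur for all $n$, and for each type and each $\rho$ the $\rho$-list is eventually constant. This defines a set $\mathcal L$ of at most $m$ lists, each with growth of order $t^d$. By Proposition 2, for large $n$ the structure $X_n^*$ is one of finitely many crystals.

*Symmetries.* A symmetry $s$ of $X_n^*$ induces a 4-Lipschitz permutation $\tilde s=\Phi^{-1}s\Phi$ of $X_n$. Suppose that $|x-y|\le2a+4R$. The equality $|\Phi x-\Phi y|=|\Phi\tilde sx-\Phi\tilde sy|$ is an equation (B1) at $g^*$ with words of length at most $\ell$. By the choice of $n_0$ it is eventually true, so it holds at $g^n$.

Thus $\tilde s$ preserves all distances up to $2a+4R$. It acts by an isometry on each chosen simplex, and by the same isometry on the simplices of adjacent atoms. It is therefore a symmetry of $X_n$. So the number of orbits of $X_n$ is bounded, a contradiction. ∎

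## Appendix C: Splitting the distances

We prove Lemma 4. Let $x,x'$ have equal colours, and let $C,C'$ be the classes of one colour in their structures. The distances from $x$ to $C$ equal those from $x'$ to $C'$. There is nothing to prove for $k=0$ or $k=3$.

For $k=2$, the perpendicular distance takes finitely many values $h$. Let $\theta_h(s)$ be the sum of $e^{-s|x_\parallel-y_\parallel|^2}$ over the atoms $y\in C$ at perpendicular distance $h$, and define $\theta'_h$ likewise. Poisson summation gives

$$\theta_h(s)-\theta'_h(s)=s^{-1}\sum_\kappa b_{h,\kappa}\,e^{-\kappa/s},$$

where $\kappa$ runs over a locally finite subset of $[0,\infty)$ and $\sum_{\kappa\le t}|b_{h,\kappa}|$ grows at most polynomially. Equality of the distances gives

$$\sum_\kappa e^{-\kappa/s}\sum_hb_{h,\kappa}\,e^{-sh^2}=0\qquad(s>0).$$

Suppose that some inner sum is not identically zero, and take the least such $\kappa$. This inner sum vanishes only to finite order at $s=0$, while all later terms are exponentially smaller as $s\to0$. That is impossible. So every $b_{h,\kappa}$ vanishes and $\theta_h=\theta'_h$, which gives equality of the split distances.

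For $k=1$, let $\gamma,\gamma'$ be translations or screw motions preserving $C,C'$, with shifts $p,p'>0$. By simultaneous approximation, choose integers $n_i,n_i'\to\infty$ such that $n_ip-n_i'p'\to0$ and the rotation parts of $\gamma^{n_i}$ and $\gamma'^{\,n_i'}$ tend to the identity.

Let $M(h)$ and $M'(h)$ be the multisets of perpendicular distances of the atoms at parallel distance $h$ from $x$ and $x'$. For $h>0$,

$$M(h+n_ip)\to M(h),\qquad M'(h+n_i'p')\to M'(h). \tag{C1}$$

Perpendicular distances are bounded, so an atom at a large parallel distance $h$ has full distance $h+o(1)$. Comparing the two lists near $h+n_ip$ shows that the same positive parallel distances occur in both. They form a set $\mathcal H$ that is invariant under adding $p$ or $p'$, and whose gaps are bounded below.

For large $h\in\mathcal H$, the full distance therefore determines the parallel one, and $M(h)=M'(h)$. For any $h\in\mathcal H$, the numbers $h+n_ip$ and $h+n_i'p'$ lie in $\mathcal H$, so they coincide for large $i$. Equation (C1) then gives $M(h)=M'(h)$. The remaining entries of the two lists are $M(0)$ and $M'(0)$, so these agree too. ∎
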